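\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\la}{\lambda}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\begin{document}

\title[Symmetries and optimal geodesics in arbitrary step]{On symmetries and optimal geodesics of a family of sub--Riemannian structures of arbitrary step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Carnot groups, symmetries, cut time, Lax equation, solitons, metric lines}
\subjclass[2020]{53C17, 49K15, 37K10}

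\begin{abstract}
We study rank--varying sub--Riemannian structures with growth vector $(m,2m,\dots,sm)$ at the origin, on which $O(m)$ acts by rotating $s$ vectors simultaneously. For every $s$ and $m\ge s$, a normal geodesic from the origin either stays in the set where these vectors are linearly dependent, or is optimal exactly until it first returns to this set. For $m=3$, the nilpotent member of the family has the same distance from the origin as a Carnot group with growth vector $(3,6,\dots,3s)$. In these groups, for every $s$, we give a sufficient condition for global optimality, which is also necessary for non--abnormal arcs from the identity to a fixed point of a rotation. We further show that their infinite minimizing geodesics are exactly the lifts of $k$--soliton curves with $2k<s$.
\end{abstract}

\maketitle

\section{Introduction}

Symmetries are the main source of upper bounds for the cut time in geometric control theory. If a symmetry fixes both ends of a geodesic arc and moves the arc, then the end is a Maxwell point. It is much harder to decide whether the geodesic stays optimal up to that point. In this paper we settle this question for a family of structures of arbitrary step.

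Our starting point is the work of Hrdina, N\'avrat and Zalabov\'a \cite{HNZ} on a Carnot group with growth vector $(4,7)$. Its isotropy group rotates two vectors simultaneously, and the fixed points are those where the vectors are collinear. The authors pass to the moduli space of scalar products and find that a geodesic from the origin either lies in the fixed--point set or never returns to it. The cut locus of this group was determined in \cite{Li,MM2,NZ}. The $(3,6)$ group has the same kind of symmetry, but there the fixed--point set contains the cut locus, \cite{My,MM1}. It is natural to ask which behaviour occurs for three or more vectors, that is, in higher step.

Few answers are available beyond step two. The Engel and Cartan groups were solved in \cite{AS,AH} by a detailed analysis of elliptic functions, and there are Grushin--type examples such as \cite{Al}. The classification of infinite minimizing geodesics has been pursued mainly in metabelian groups, \cite{AS,BM,B,CVB}; see \cite{HL} for general restrictions.

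The structures we consider have a simple mechanical meaning. Take $s$ unit vectors in $\R^{m+1}$, all equal to $e$ at the start, and turn them by one angular velocity $A(t)\in\so(m+1)$ through gears with distinct non--zero ratios, so that $\dot x_j=\la_jAx_j$. This is a finite ensemble in the sense of \cite{LK}. We also allow the ratios to merge or become complex. When all of them merge at zero, we get a nilpotent structure of step $s$. We describe these structures and their symmetries in Section~\ref{sec2}. In Section~\ref{sec3} we derive the geodesic equations and attach to each geodesic an $s\times s$ determinant.

Section~\ref{sec4} treats the case $m\ge s$. Let $C$ be the set where the $s$ vectors rotated by the isotropy group are linearly dependent. By Theorem~\ref{thm1}, a normal geodesic from the origin either lies in $C$, or its cut time is its first return time to $C$. Every point outside $C$ is reached by exactly one minimizer, and balls about the origin are convex in the moduli space. Theorem~\ref{thm2} gives the cut time of the non--abnormal geodesics contained in $C$, and a lower bound for all normal geodesics and all $m$.

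In Section~\ref{sec5} we turn to the Carnot groups $G_s$ with growth vector $(3,6,\dots,3s)$, which correspond to $m=3$ and are not metabelian for $s\ge4$. Theorem~\ref{thm3} gives a condition for global optimality, which is exact for non--abnormal arcs ending in the fixed--point set. Theorem~\ref{thm4} identifies the infinite minimizing geodesics of $G_s$, and of its subgroup of rank two, with $k$--solitons, $2k<s$. We do not determine the cut time of a general geodesic of $G_s$ for $s\ge4$.

Several ingredients are classical. Maxwell points are obtained from isotropy as in \cite{My,RS,AD}. The Lax equations are of the kind studied in \cite{J}, and for $G_s$ they are the stationary equations of the vortex filament hierarchy, \cite{Ha,LP}. Proposition~\ref{cal} adapts the Riccati argument of linear--quadratic control, Proposition~\ref{fix} uses the factorization behind the Shinnar--Le Roux algorithm \cite{P}, and Theorem~\ref{thm4} combines a Bernstein--type argument with a blow--down as in \cite{HL}. The main new point is a calibration that is linear on the moduli space and works in every step. For the maximum principle and other basic facts we refer to \cite{ABB}.

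\section{Model structure with filtration $(m,2m,\dots,sm)$}\label{sec2}

Fix $m\ge2$, $s\ge1$ and a monic real polynomial $p$ of degree $s+1$ with $p(0)=0$. We identify $\cR=\R[\la]/(p)$ with the polynomials of degree at most $s$, and write $\res f$ for the coefficient of $\la^s$ in $f\in\cR$. In the monomial basis, the pairing $\res(fg)$ is triangular with respect to the antidiagonal, with ones on it. Hence it is non--degenerate, and it identifies the polynomials of degree less than $s$ with the dual of $\la\cR=\operatorname{span}(\la,\dots,\la^s)$.

Let $V=\R e\oplus\R^m$ be Euclidean, with $e$ a unit vector orthogonal to $\R^m$. We put
\[
(a\wedge b)c=\langle a,c\rangle b-\langle b,c\rangle a,\qquad |A|^2=\tfrac12\tr A^tA\quad(A\in\so(V)).
\]
Then $\langle A,a\wedge b\rangle=\langle Aa,b\rangle$, and the operator norm satisfies $\|A\|\le|A|$. We extend both products $\cR$--bilinearly and define
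\[
N=N_{m,s}=\{F\in V\otimes\cR:\ \langle F,F\rangle=1,\ F|_{\la=0}=e\}.
\]
By the Chinese remainder theorem, $N$ is a product of spaces of jets of curves in the real or complex unit sphere, with the base point fixed at $e$ for the root $0$. It is therefore a connected analytic manifold of dimension $ms$. We call $F=e$ the origin and study the problem
\begin{equation}\label{control}
\dot F=\la AF,\qquad A(t)\in\so(V),\qquad \int|A|\,dt\to\min.
\end{equation}
For $p=\la\prod(\la-\la_j)$ with distinct real roots, this is the mechanism from the introduction, with $x_j=F(\la_j)$.

Since $\so(V)$ is perfect, the vector fields in \eqref{control} generate the action of $\so(V)\otimes\la\cR$. Every tangent vector $Y$ at $F$ equals $(F\wedge Y)F$, so the structure is bracket generating. Its growth vector at the origin is $(m,2m,\dots,sm)$, while the rank may be larger elsewhere. The distance is continuous, and minimizers exist by weak compactness of bounded controls. We denote the distance from the origin by $d_m$.

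Write $F=e+\sum_{k=1}^sF_k\la^k$, and let $y_k$ be the projection of $F_k$ to $\R^m$. For $p=\la^{s+1}$ the vectors $y_1,\dots,y_s$ are global coordinates. Each $R\in O(m)$ gives a symmetry $F\mapsto RF$, $A\mapsto RAR^{-1}$, which fixes the origin and acts by
\[
(y_1,\dots,y_s)\mapsto(Ry_1,\dots,Ry_s).
\]
We put
\[
C=\{F\in N:\ y_1,\dots,y_s\text{ are linearly dependent}\}.
\]

\begin{rem}
For $m\ge s$, the set $C$ is the union of the non--principal orbits. For $m=s$ it consists of the points fixed by a non--trivial element of $O(m)$, and for $m=s+1$ of those fixed by a non--trivial element of $SO(m)$. The case $(m,s)=(3,2)$ gives the collinearity condition of \cite{HNZ,My}.
\end{rem}

\section{Hamiltonian system and geodesics}\label{sec3}

We write covectors as $Y\mapsto\res\langle W,Y\rangle$ with $W\in V\otimes\cR$. A covector at the origin is represented by a unique $v=\sum_{k<s}v_k\la^k$ with $v_k\in\R^m$. By the maximum principle, a unit--speed minimizer from the origin has a lift
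\begin{equation}\label{ham}
\dot F=\la AF,\qquad\dot W=\la AW,\qquad F(0)=e,\quad W(0)=v\ne0,
\end{equation}
which is either normal, $\res(\la F\wedge W)=A$, or abnormal, $\res(\la F\wedge W)=0$. The product $\langle F,W\rangle$ is constant, and the derivative of $\res(F\wedge W)$ is $[A,\res(\la F\wedge W)]=0$. So both kinds of lifts satisfy
\begin{equation}\label{mom}
\langle F,W\rangle=0,\qquad\res(F\wedge W)=0.
\end{equation}

By the \emph{geodesic} $\gamma_v$ we mean the curve $F(t)$ of the normal lift with $|v_{s-1}|=1$. It is analytic in $t$. We call it abnormal if it also has an abnormal lift. By analyticity, this happens as soon as one of its arcs is abnormal.

\begin{prop}\label{lax}
Along a geodesic, $|A|=1$ and $A^3=-A$.
\end{prop}

\begin{proof}
By \eqref{mom}, $\Xi=F\wedge W$ is a polynomial of degree at most $s-1$, and its coefficient at $\la^{s-1}$ is $A$. Thus $\dot\Xi=\la[A,\Xi]$ holds without reduction modulo $p$. For each real $\la$, the matrix $\Xi(t,\la)$ is then orthogonally conjugate to $e\wedge v(\la)$. Hence $|\Xi|^2=|v|^2$ and $\Xi^3=-|v|^2\,\Xi$. Now compare leading coefficients.
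\end{proof}

For a constant $n\in V$, the components $f=\langle F,n\rangle$ and $g=\langle W,n\rangle$ of a normal lift solve the linear system
\begin{equation}\label{lin}
\dot f=-\la\langle F,\beta\rangle,\qquad\dot g=-\la\langle W,\beta\rangle,\qquad\beta=\res\la(fW-gF),
\end{equation}
and for them $\beta=An$. We consider \eqref{lin} for arbitrary $(f,g)\in\cR^2$. Any two solutions satisfy
\begin{equation}\label{mono}
\res(g'\dot f-f'\dot g)=\langle\beta,\beta'\rangle .
\end{equation}
In particular $\res(fg'-f'g)$ is constant. For solutions with $f(0)=0$ and $\deg g(0)<s$, we have a linear map between $s$--dimensional spaces
\[
X_v(t):g(0)\mapsto f(t)\in\la\cR .
\]

\begin{defn}
We put $D_v(t)=\det X_v(t)$, computed in the monomial bases. We denote by $T_v$ the first positive zero of $D_v$, with $T_v=\infty$ if there is none.
\end{defn}

The function $D_v$ is analytic in $t$, continuous in $v$, and unchanged when $m$ is increased. It plays the role of the determinant in \cite[Theorem 1]{HNZ}. The next lemma shows that $T_v$ is well defined.

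\begin{lemma}\label{small}
If $\deg g<s$ and $\res(\la gF(t))=0$ for all small $t\geq0$ along a geodesic, then $g=0$. The zeros of $D_v$ are isolated.
\end{lemma}

\begin{proof}
The $k$--th derivative of $F$ at $t=0$ is the class of $\la^kA(0)^ke$ plus terms of lower degree. Here $A(0)^ke\ne0$, because $A(0)=e\wedge v_{s-1}$. By induction, $\res(\la^{k+1}g)=0$ for all $k\ge0$, so $g=0$.

For a solution of \eqref{lin} we have
\[
\tfrac{d}{dt}\res(fg)=|\beta|^2-2\langle\res(\la fW),\beta\rangle .
\]
If $f(0)=0$ and $t\le1$, then $|\res(\la fW)|\le c\int_0^t|\beta|$ with $c$ independent of the solution. Therefore
\[
\res(fg)(t)\ge(1-2ct)\int_0^t|\beta|^2 .
\]
If $t>0$ is small and $f(t)=0$, it follows that $\beta=0$ on $[0,t]$. Then $f=0$ and $g$ is constant there, and the first claim gives $g=0$. So the analytic function $D_v$ is not identically zero.
\end{proof}

\begin{lemma}\label{usc}
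If $v^j\to v$, then $\limsup T_{v^j}\le T_v$.
\end{lemma}

\begin{proof}
Let $T_v<\infty$. The system \eqref{lin} involves $g$ only through the linear form it defines on $\la\cR$. In dual bases, the solutions used above thus form $s\times s$ matrices $X,Y$ without common kernel. By \eqref{mono}, $X^tY$ is symmetric and $Y^t\dot X-X^t\dot Y\ge0$. The matrix $Y+iX$ is invertible, so $Z=Y+cX$ is invertible near $T_v$ for some real $c$. Then $S=XZ^{-1}$ is symmetric and
\[
\dot S=(Z^{-1})^t(Y^t\dot X-X^t\dot Y)Z^{-1}\ge0 .
\]
For small $\delta>0$, the matrix $S$ is singular at $T_v$ and regular at $T_v\pm\delta$. Hence its numbers of negative eigenvalues at these two times differ. The same holds for $v^j$ with $j$ large, so $D_{v^j}$ vanishes in between.
\end{proof}

\section{Moduli space and optimality}\label{sec4}

The Gram matrix $\Gamma(F)=(\langle F_j,F_k\rangle)_{j,k=0}^s$, where $F_0=e$, is a complete invariant for the action of $O(m)$. We now construct linear functions of $\Gamma$ that calibrate geodesics. Note that $F\notin C$ if and only if the map $V\to\cR$, $n\mapsto\langle F,n\rangle$, is onto.

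\begin{lemma}\label{op}
If $F\notin C$ and $\res(F\wedge W)=0$, there is a unique linear map $P:\cR\to\cR$ with $\langle W,n\rangle=P\langle F,n\rangle$ for all $n\in V$. It is symmetric for the pairing $\res(fg)$. Abnormal curves from the origin are contained in $C$.
\end{lemma}

\begin{proof}
The assumption says that $\res(\langle F,n\rangle\langle W,n'\rangle)$ is symmetric in $n,n'$. If $\langle F,n\rangle=0$, then $\langle W,n\rangle$ is orthogonal to all of $\cR$ and so vanishes. This gives $P$ and its symmetry.

Suppose that an abnormal lift reaches a point $F\notin C$. The equation $\res(\la F\wedge W)=0$ says that $\la P$ is symmetric as well. So $P$ commutes with $\la$ and is multiplication by some $r\in\cR$. Then $W=rF$, and $r=\langle F,W\rangle=0$ by \eqref{mom}. This contradicts $v\ne0$.
\end{proof}

\begin{prop}\label{cal}
Let a geodesic $F(t)$ avoid $C$ for $t\in[a,b]$. Then every curve $\dot E=\la UE$, $U(t)\in\so(V)$, from $F(a)$ to $F(b)$ satisfies $\int\|U\|\,dt\ge b-a$. In particular, the arc is minimizing.
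\end{prop}

\begin{proof}
Let $P_t$ be the map from Lemma~\ref{op}. It depends smoothly on $t$. At a given time, write $f,f'\in\cR$ as $f=\langle F,n\rangle$ and $f'=\langle F,n'\rangle$. We claim that
\begin{equation}\label{two}
\res(f\dot Pf)=-|An|^2,\qquad\res\la(fPf'-f'Pf)=\langle A(An),An'\rangle .
\end{equation}
For the first identity, differentiate $g=Pf$ with $n$ fixed. By symmetry of $P$ we get $\res(f\dot Pf)=\res(f\dot g-g\dot f)$, and \eqref{mono} applies. In the second identity, the left side is $\langle An,n'\rangle$ because $A=\res(\la F\wedge W)$. It equals the right side because $A^3=-A$.

Let $E_\alpha\in\cR$ be the components of $E$ in an orthonormal basis $e_\alpha$ of $V$, and put
\[
\Phi_t(E)=\sum_\alpha\res(E_\alpha P_tE_\alpha).
\]
This is a linear function of $\Gamma(E)$, and $\Phi_t(F(t))=\res\langle F,W\rangle=0$. Write $E_\alpha=\langle F,n_\alpha\rangle$ and $z_\alpha=An_\alpha$. Along $\dot E=\la UE$, skew--symmetry of $U$ and \eqref{two} give
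\begin{equation}\label{dec}
\frac d{dt}\Phi_t(E(t))=-\sum_\alpha|z_\alpha|^2+\sum_{\alpha,\mu}U_{\alpha\mu}\langle Az_\mu,z_\alpha\rangle\le-(1-\|U\|)\sum_\alpha|z_\alpha|^2,
\end{equation}
since $\|U\otimes A\|\le\|U\|$.

Suppose that $L=\int\|U\|\,dt<b-a$. Traverse $E$ with $\|U\|=1$ on $[a,a+L]$, and let it rest at $F(b)$ afterwards. By \eqref{dec}, $\Phi_t(E(t))$ does not increase. Its derivative is continuous near $t=b$, where it equals $-\sum|Ae_\alpha|^2=-2$. But $\Phi_t(E(t))$ vanishes at both ends, which is a contradiction.
\end{proof}

\begin{thm}\label{thm1}
Let $m\ge s$.
\begin{enumerate}
\item If $v_0,\dots,v_{s-1}$ are linearly dependent, then $\gamma_v$ is contained in $C$.
\item Otherwise $\gamma_v(t)\in C$ if and only if $D_v(t)=0$. The cut time of $\gamma_v$ is $T_v$, the time of its first return to $C$.
\item Every point outside $C$ is joined to the origin by exactly one unit--speed minimizer. It is a geodesic and remains optimal beyond that point.
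\end{enumerate}
\end{thm}

\begin{proof}
For $n\in\R^m$, the system \eqref{lin} gives
\begin{equation}\label{fac}
\langle F(t),n\rangle=X_v(t)\langle v,n\rangle .
\end{equation}
So $F(t)\notin C$ if and only if the $v_k$ are independent and $D_v(t)\ne0$. This proves (1) and the first part of (2).

Let the $v_k$ be independent. By Proposition~\ref{cal}, $\gamma_v$ is minimizing on each $[a,b]\subset(0,T_v)$. By continuity of the distance, its cut time is at least $T_v$.

Suppose that $\gamma_v$ is minimizing on $[0,T]$ for some $T>T_v$. By Lemma~\ref{small} we may assume $\gamma_v(T)\notin C$. Choose $n\in\R^m$ such that $\langle v,n\rangle$ is a non--zero element of $\ker X_v(T_v)$. By \eqref{fac}, the reflection in $n^\perp$ fixes $\gamma_v(T_v)$ and moves $\gamma_v(t)$ for $0<t<T_v$. Reflecting this part of $\gamma_v$ gives a second minimizer to $\gamma_v(T)$. It is normal by Lemma~\ref{op}, hence analytic. It also agrees with $\gamma_v$ on $[T_v,T]$, which is impossible. This proves (2).

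By Lemma~\ref{op}, (1) and (2), a minimizer to a point outside $C$ is an arc $\gamma_v|_{[0,T]}$ with $T<T_v$. Any minimizer to the same point, followed by a short continuation of $\gamma_v$, is again a minimizer ending outside $C$. It is therefore analytic and coincides with $\gamma_v$.
\end{proof}

In particular, for $m\ge s$ the analytic set $C$ is proper, so its complement is dense.

\begin{cor}
For $m\ge s$, the Gram matrices of the points of a closed ball about the origin form a convex set, which does not depend on $m$.
\end{cor}

\begin{proof}
Outside $C$, Theorem~\ref{thm1} shows that $d_m$ does not change when $m$ is increased. Proposition~\ref{cal}, with $a\to0$, shows that it does not change when $|A|$ is replaced by $\|A\|$. By density, both statements hold everywhere. Every point can be rotated into $N_{s,s}$ (into $N_{2,1}$ if $s=1$), so the set does not depend on $m$.

Let $F,F'$ be reached in time $r$ by controls with $|A|,|A'|\le1$, and let $\theta\in[0,1]$. The point $\sqrt\theta F\oplus\sqrt{1-\theta}F'$ has Gram matrix $\theta\Gamma(F)+(1-\theta)\Gamma(F')$. It is reached in time $r$ from the unit vector $\sqrt\theta e\oplus\sqrt{1-\theta}e$ of $V\oplus V$ by the control $A\oplus A'$, and $\|A\oplus A'\|\le1$.
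\end{proof}

It remains to consider the geodesics contained in $C$. For $m<s$ all geodesics are of this kind.

\begin{thm}\label{thm2}
For all $m$ and $s$, the cut time of $\gamma_v$ is at least $T_v$. If $m\ge s$ and $\gamma_v$ is not abnormal, the cut time equals $T_v$.
\end{thm}

\begin{proof}
Increasing $m$ only adds competitors, so we may assume $m\ge s$. Approximate $v$ by polynomials $v^j$ with independent coefficients. For $[a,b]\subset(0,T_v)$ and large $j$, the function $D_{v^j}$ has no zero on $[a,b]$. Then $\gamma_{v^j}$ is minimizing there by \eqref{fac} and Proposition~\ref{cal}. Letting $j\to\infty$ and $a\to0$ gives the first claim.

Now let $\gamma_v$ be non--abnormal, and let $T$ be smaller than its cut time. Any minimizer to $\gamma_v(T)$, followed by a short continuation of $\gamma_v$, is a minimizer containing a non--abnormal arc. It is thus analytic and equal to $\gamma_v$.

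Choose points outside $C$ converging to $\gamma_v(T)$. By Theorem~\ref{thm1} they have the form $\gamma_{v^j}(T^j)$ with $T^j<T_{v^j}$ and $T^j\to T$. A subsequence of the controls converges weakly on $[0,T]$ to some $A'$ with $|A'|\le1$, and the flows of \eqref{ham} converge uniformly. The trajectory of $A'$ is a minimizer to $\gamma_v(T)$, so it is $\gamma_v$. The control $(A+A')/2$ also generates $\gamma_v$, and so has norm one almost everywhere. Hence $A'=A$.

If the $v^j$ were unbounded, a limit of $v^j/|v^j|$ would give an abnormal lift of $\gamma_v$. So a subsequence converges to some $v'$, which gives a normal lift. Then $v'=v$, since otherwise $v'-v$ would give an abnormal lift. Lemma~\ref{usc} yields $T\le T_v$.
\end{proof}

\section{Carnot groups with filtration $(3,6,\dots,3s)$}\label{sec5}

From now on $p=\la^{s+1}$ and $s\ge2$. For $m=3$ we take $V=\HH$ and $e=1$. Quaternion multiplication makes $N_{3,s}$ a group, which we denote by $G_s$. We equip it with the invariant structure
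\begin{equation}\label{carnot}
\dot q=\la uq,\qquad u(t)\in\im\HH,\qquad\int|u|\,dt\to\min .
\end{equation}
It is a Carnot group of rank three and step $s$, with $[\la^ja,\la^kb]=2\la^{j+k}a\times b$. The group $G_2$ is the $(3,6)$ group, and $G_3$ is the model space $C_{3,3}$ of \cite{BG}. Rotations act by automorphisms, and a point is fixed by a non--trivial rotation exactly when $y_1,\dots,y_s$ are collinear. The controls $u\in\operatorname{span}(\bi,\bj)$ generate a Carnot group $K_s\subset G_s$ of rank two. Here $K_2$ is the Heisenberg group and $K_3$ is the Cartan group.

A \emph{Lax polynomial} of a control $u$ is a non--zero $\im\HH$--valued polynomial $\xi(t,\la)$ in $\la$ such that
\begin{equation}\label{laxq}
\dot\xi=\la[u,\xi].
\end{equation}
We represent covectors by polynomials of degree less than $s$, as in Section~\ref{sec3}. The maximum principle then says that a unit--speed minimizer has a Lax polynomial with $\deg\xi<s$ and either $\xi_{s-1}=u$ (normal) or $\xi_{s-1}=0$ (abnormal). This also holds in $K_s$, whose covectors are those with $\xi_{s-j}\in\operatorname{span}(\bi,\bj)$ for odd $j$ and $\xi_{s-j}\in\R\bk$ for even $j$.

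\begin{lemma}\label{an}
The control $u$ of a unit--speed minimizer in $G_s$ or $K_s$ is analytic. It has a Lax polynomial $\eta$ of degree less than $s$ with leading coefficient $u$, such that all its Lax polynomials lie in $\R[\la]\eta$.
\end{lemma}

\begin{proof}
For a Lax polynomial and real $\la$, the norm $|\xi(t,\la)|$ does not depend on $t$. So $\xi$ is bounded, and its degree $d$ and the norm $|\xi_d|$ are constant. We normalize $|\xi_d|=1$. By \eqref{laxq}, $[u,\xi_d]=0$, so $u=\varepsilon(t)\xi_d$ with $\varepsilon=\pm1$. Therefore $(q,\xi)(t)$ is a solution of the analytic system \eqref{carnot}, \eqref{laxq} with $u=\xi_d$, evaluated at time $\int_0^t\varepsilon$. Minimality forces $\varepsilon$ to be constant. Thus $u$ is analytic, and every leading coefficient is a constant multiple of $u$. Take $\eta$ of least degree and divide with remainder.
\end{proof}

We denote left and right multiplication by $a\in\HH$ by $\mathsf L_a$ and $\mathsf R_a$.

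\begin{prop}\label{fold}
The distance from the identity in $G_s$ equals $d_3$. If $q(t)$ is a unit--speed normal geodesic with $q(0)=1$ and covector $\xi$, then
\[
q(t/2)\,q(-t/2)^{-1}=\gamma_v(t),\qquad v=\xi(0).
\]
If $q$ is not abnormal, then $\gamma_v$ is not abnormal in any $N_{m,s}$, $m\ge3$.
\end{prop}

\begin{proof}
Each $A\in\so(\HH)$ has the form $\mathsf L_a+\mathsf R_b$ with $a,b\in\im\HH$, and $|A|^2=2|a|^2+2|b|^2$. A solution of \eqref{control} on $[0,T]$ is then $q_1q_2$, where $\dot q_1=\la aq_1$ and $\dot q_2=\la q_2b$. Its end is reached in $G_s$ by the control $b(T-t)$ followed by $a(t)$, at cost $\int(|a|+|b|)\le\int|A|$. Conversely, for a unit--speed horizontal curve $q$, the curve $F(t)=q(t/2)q(-t/2)^{-1}$ solves \eqref{control} with
\[
A=\tfrac12\big(\mathsf L_{u(t/2)}+\mathsf R_{u(-t/2)}\big),\qquad|A|=1.
\]
This proves the first claim.

Along this curve, the solution of \eqref{ham} with initial value $v'\in\im\HH[\la]$ is $W=q(t/2)v'q(-t/2)^{-1}$. Since $1\wedge v'=\frac12(\mathsf L_{v'}+\mathsf R_{v'})$, we get
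\[
F\wedge W=\tfrac12\big(\mathsf L_{\xi'(t/2)}+\mathsf R_{\xi'(-t/2)}\big),\qquad\xi'=qv'q^{-1}.
\]
So $v'$ gives a normal, or abnormal, lift of $F$ exactly when it gives such a lift of $q$. Finally, let $v'$ give an abnormal lift in $N_{m,s}$, and let $n\perp\HH$. Then $g=\langle W,n\rangle$ is constant and $\res(\la gF)=0$. Lemma~\ref{small} gives $g=0$, so $v'\in\im\HH[\la]$.
\end{proof}

For $s=2$, Theorem~\ref{thm1} now recovers the fact that minimizers in the $(3,6)$ group are unique off the fixed--point set, \cite{My}. For $s>3$ the hypothesis $m\ge s$ fails. However, additional dimensions do not shorten the way to a fixed point.

\begin{prop}\label{fix}
If $x\in G_s$ is fixed by a non--trivial rotation, then $d_3(x)=d_m(x)$ for all $m\ge\max(3,s)$.
\end{prop}

\begin{proof}
We first show that a trigonometric polynomial $H(\theta)=\sum_{|l|\le n}c_le^{il\theta}$ with values in the unit sphere of $\HH$ has the form
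\begin{equation}\label{prod}
H(\theta)=e^{\theta A_n}\cdots e^{\theta A_1}H(0),\qquad A_l\in\so(\HH),\quad|A_l|\le1 .
\end{equation}
Let $n\ge1$ and $c_n\ne0$. The identity $|H|^2=1$ gives $\langle c_n,c_n\rangle=\langle c_n,c_{n-1}\rangle=0$ for the complex bilinear product. So $c_n$ is a multiple of $a-ib$ with $a,b$ orthonormal. For $A_n=a\wedge b$ we have $A_nc_n=ic_n$, and $c_{n-1}$ has no component in the $(-i)$--eigenspace. Hence $e^{-\theta A_n}H$ has degree at most $n-1$, and \eqref{prod} follows by induction.

We may assume that $x$ has coefficients in $\operatorname{span}(1,\bi)$. Let $T=d_m(x)$. By Theorem~\ref{thm1}, $x$ is a limit of ends of geodesics in $N_{m,s}$ whose lengths tend to $T$. Sample their controls at $n$ equal time steps of length $\epsilon$. This gives a sequence of functions
\[
\hat F(\la)=e^{\epsilon\la A_n}\cdots e^{\epsilon\la A_1}e,\qquad n\epsilon\to T,
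\]
whose Taylor polynomials of order $s$ tend to $x$. Since $A_l^3=-A_l$, each $\hat F$ is a trigonometric polynomial of degree at most $n$ in $\theta=\epsilon\la$.

Write $\hat F=\alpha+w$, where $\alpha$ is the component in $\operatorname{span}(1,\bi)$. By the Fej\'er--Riesz theorem, there is a trigonometric polynomial $\omega$ with values in $\operatorname{span}(1,\bi)$ and frequencies in $[-n,n]$, such that $|\omega|=|w|$ on the real line. By \eqref{prod}, the Taylor polynomial of $\alpha+\omega\bj$ is a point of $N_{3,s}$ with $d_3\le n\epsilon$.

The components of $w$ and $\omega$ are bounded by $e^{n\epsilon|\im\la|}$, so along a subsequence they converge to entire functions. The limits satisfy $|\omega|=|w|=O(\la^{s+1})$. Hence the points just constructed tend to $x$, and $d_3(x)\le T$. The opposite inequality is obvious.
\end{proof}

\begin{thm}\label{thm3}
Let $q:[0,T]\to G_s$ be a unit--speed normal geodesic with $q(0)=1$ and $T>0$, and let $v=\xi(T/2)$ be its covector at the midpoint.
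\begin{enumerate}
\item If $T\le T_v$, then $q$ is minimizing.
\item Suppose that $q$ is not abnormal and $q(T)$ is fixed by a non--trivial rotation. Then $D_v(T)=0$, and $q$ is minimizing if and only if $T=T_v$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Proposition~\ref{fold} to the geodesic $q(T/2+t)q(T/2)^{-1}$. It gives $q(T)=\gamma_v(T)$, so (1) follows from Theorem~\ref{thm2}.

In (2), the polynomial $v$ is not parallel to the axis of the rotation. Otherwise $u$ would be constant, and so would be a Lax polynomial of degree zero, making $q$ abnormal. Hence $\langle v,n\rangle\ne0$ for some $n\in\im\HH$ orthogonal to the axis, and \eqref{fac} gives $D_v(T)=0$. If $q$ is minimizing, then $\gamma_v|_{[0,T]}$ is minimizing in $N_{m,s}$ for $m=\max(3,s)$, by Proposition~\ref{fix}. It is not abnormal there, so Theorem~\ref{thm2} gives $T\le T_v$.
\end{proof}

Finally, we determine the geodesics that never lose optimality.

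\begin{defn}
A curve in $\R^3=\im\HH$ with unit tangent $u(t)$ is a \emph{$k$--soliton} if $u$ is the leading coefficient of one of its Lax polynomials $\eta$, and $|\eta|^2=\chi^2$ for a monic real polynomial $\chi$ of degree $2k$ without real roots.
\end{defn}

The condition says that the spectral curve splits into two rational components, as it does for the multi--soliton solutions of the vortex filament equation. The $0$--solitons are the straight lines. Since $\eta$ solves an autonomous equation and stays bounded, every soliton extends to all $t\in\R$.

\begin{thm}\label{thm4}
A unit--speed horizontal curve $q:[0,\infty)\to G_s$ is minimizing on every interval if and only if it is the lift of a $k$--soliton with $2k<s$. In that case its extension to $\R$ is the unique minimizer between any two of its points. The same holds in $K_s$, for solitons with $u\in\operatorname{span}(\bi,\bj)$.
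\end{thm}

\begin{proof}
Let $q$ be minimizing with $q(0)=1$. Its control is analytic by Lemma~\ref{an}, so the polynomial $\eta$ from that lemma serves for all $t\ge0$. By dilation, the controls $u_j(t)=u(jt)$, $t\in[0,1]$, are minimizing. A subsequence converges weakly in $L^2$. The limit control has norm at most one and reaches a point at distance one, so its norm is one almost everywhere. Thus the convergence is strong.

It follows that the $L^2$--distance between $u_j$ and its averages over the intervals $[l/j,(l+1)/j]$ tends to zero. So there are intervals $[l_j,l_j+1]$ on which the $L^2$--distance of $u$ from the constants tends to zero. Since $\eta$ is bounded, a subsequence of $\eta(l_j+t)$ converges on $[0,1]$ to a solution $\eta^*$ of \eqref{laxq} with constant leading coefficient $u^*$.

The part $\eta^\perp$ of $\eta^*$ orthogonal to $u^*$ satisfies $\dot\eta^\perp=2\la u^*\times\eta^\perp$. Comparing degrees shows that $\eta^\perp=0$. Hence $\eta^*=\chi u^*$ with $\chi$ monic, and $|\eta|^2=|\eta^*|^2=\chi^2$. If $\chi$ had a real root $c$, then $\eta/(\la-c)$ would be a Lax polynomial of smaller degree. So $\chi$ has no real root, and its degree is an even number $2k<s$.

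Conversely, let $q$ be the lift of a $k$--soliton with $2k<s$, and take an arc $[0,T]$. It suffices to prove minimality in $G_s$. We represent $\HH$ by complex $2\times2$ matrices, so that $\im\HH=\mathfrak{su}(2)$. Let $M(t,\la)$ solve $\dot M=\la uM$, $M(0)=1$, for $\la\in\mathbb C$, and put
\[
\Pi=\tfrac12\big(\chi-i\eta(0)\big),\qquad Y(t)=M(t)\Pi .
\]
For real $\la$, the matrix $\Pi/\chi$ is an orthogonal projection of rank one, because $\eta^2=-\chi^2$. From $\eta(t)M(t)=M(t)\eta(0)$ we get $\eta Y=i\chi Y$, and therefore
\[
\dot Y=i\la Y+\la(u-\eta/\chi)Y .
\]
The matrix $\la(u-\eta/\chi)$ stays bounded as $\la\to\infty$. By Gronwall's inequality,
\[
\|Y(T)\|\le c\,|\la|^{2k}e^{-T\im\la}\qquad\text{for large }|\la| .
\]

Suppose that a horizontal curve of length $L<T$ has the same ends, and let $\tilde M(\la)$ be the final value of its matrix solution. Then $\|\tilde M^{-1}\|\le e^{L|\im\la|}$ and $\tilde M^{-1}M(T)=1+O(\la^{s+1})$. The entire function
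\[
h(\la)=\tr\big(\tilde M^{-1}M(T)\Pi\big)
\]
thus has three properties:
\begin{enumerate}
\item $|h|\le\chi$ on the real line, where $\tilde M^{-1}M(T)$ is unitary;
\item $h=\chi+O(\la^{2k+2})$ at zero, because $s+1\ge2k+2$;
\item $|h|\le2c\,|\la|^{2k}e^{-(T-L)\im\la}$ for large $\la$ with $\im\la\ge0$.
\end{enumerate}
By (2) and (3), the function $(\chi-h)/\la^{2k+2}$ is entire and is $O(|\la|^{-2})$ in the upper half--plane. Its integral over $\R$ therefore vanishes. By (1) its real part is non--negative there, so $\operatorname{Re}h=\chi$ on $\R$, and hence $h=\chi$. This contradicts (3) on the imaginary axis. So every arc of $q$ is minimizing.

Any minimizer between two points of $q$, followed by a further arc of $q$, is again a minimizer. By Lemma~\ref{an} it is analytic, so it coincides with $q$.
\end{proof}

\begin{rem}
New infinite geodesics appear in every odd step. Take
\[
\eta(0)=(\la+\bj)^{2k}\,\bi,\qquad\chi=(\la^2+1)^k .
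\]
The relation $\eta(-\la)=-\bk\,\eta(\la)\bk^{-1}$ is preserved by the flow, so this $k$--soliton is planar. The components of $\eta(0)$ have no common root. By Lemma~\ref{an}, no arc of its lift is minimizing in $G_s$ or $K_s$ for $s\le2k$. By Theorem~\ref{thm4}, the whole lift is minimizing for $s>2k$. It is then also minimizing in the free Carnot group of rank two and step $s$, of which $K_s$ is a quotient. For $k=1$ this is the critical elastica known from \cite{AS,AH}.
\end{rem}

\end{document}
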